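\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\S{{\mathbb S}}
\def\T{{\mathbb T}}
\def\Z{{\mathbb Z}}
\def\ffi{\varphi}
\def\d{\,\mathrm{d}}
\DeclareMathOperator{\WF}{WF}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Phase retrieval for Herglotz functions on lattices]{Phase retrieval for Herglotz functions on lattices: the half-wavelength threshold in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study phase retrieval from lattice samples for Herglotz functions, the solutions of $\Delta u+u=0$ that are Fourier transforms of square integrable densities on the sphere. In dimension $2$, the modulus on a lattice determines every Herglotz function, up to a constant phase and conjugation, if and only if the lattice is not contained in equidistant parallel lines at least half a wavelength apart. For $a\Z^2$ this means $a<\pi$, whereas the Nyquist condition for the intensity is $a<\pi/2$. Among real valued Herglotz functions in the plane, the modulus on any lattice determines the function up to sign. In dimension $d\geq3$ we construct Herglotz functions whose moduli agree on $a\Z^d$, but not everywhere, for every $a>\pi$. When $d\geq4$ we do so for every $a>\pi/\sqrt2$, so that the planar threshold does not persist.
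\end{abstract}

\maketitle

\section{Introduction}

In a phase retrieval problem one measures the modulus of a function and tries to recover the function with the help of prior information; see \cite{GKR} for a survey. For a monochromatic wave, this information is the Helmholtz equation
$$
\Delta u+u=0,\leqno(H)
$$
normalized here so that the wavelength is $2\pi$. Jaming and P\'erez-Esteva \cite{JP} asked whether two solutions with $|u|=|v|$ must be \emph{trivially related}, that is, $v=cu$ or $v=c\bar u$ with $|c|=1$. For real solutions they showed that far fewer data suffice, namely the modulus on three generic hyperplanes through a point \cite[Proposition 3.1]{JP}. Related uniqueness questions have since been studied for waves superposed with a known reference wave \cite{No} and for Schr\"odinger evolutions \cite{PRT}.

For complex solutions some restriction is needed. The plane waves $e^{ix_1}$ and $e^{ix_2}$ have the same modulus, so the planar case and the non-zero mean case of the Main Theorem of \cite{JP} do not hold for arbitrary solutions.\footnote{We refer to the arXiv version. The products of Bessel functions in Lemma 2.6 there are not independent, since $(\nu+1)J_{\nu+1}(J_{\nu-1}+J_{\nu+1})=\nu J_\nu(J_\nu+J_{\nu+2})$. No result of \cite{JP} is used below.} We work with \emph{Herglotz functions} in the usual sense of scattering theory:
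$$
u(x)=\int_{\S^{d-1}}F(\xi)e^{ix\cdot\xi}\d\sigma(\xi),\qquad F\in L^2(\S^{d-1}).
$$
We call $F$ the density of $u$. Our purpose is to find out how far the data can be thinned when they are taken on a grid.

\medskip

\noindent{\bf Sampled Phase Retrieval Problem.}
{\sl Call $X\subset\R^d$ a \emph{uniqueness set} if any two Herglotz functions with $|u|=|v|$ on $X$ are trivially related. Which lattices are uniqueness sets?}

\medskip

Lattices always have full rank. The \emph{spacing} $h(\Lambda)$ of a lattice $\Lambda$ is the largest $h$ such that $\Lambda$ is contained in a family of equidistant parallel hyperplanes at distance $h$. Thus $h(a\Z^d)=a$.

There is an obvious candidate for the critical spacing. The spectrum of $|u|^2$ lies in the ball of radius $2$, so the sampling theorem recovers $|u|$ from its values on $\Lambda$ when $h(\Lambda)<\pi/2$. For bounded solutions of $(H)$ this is optimal, even in the real case. Indeed, if $h\geq\pi/2$ and $\kappa=\pi/(2h)$, then the functions
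$$
(\cos\kappa x_1\pm\sin\kappa x_1)\cos\bigl(\sqrt{1-\kappa^2}\,x_2\bigr)
$$
have the same modulus for $x_1\in h\Z$. The same doubling of the sampling rate appears in Thakur's theorem on unsigned samples of bandlimited functions \cite{Th}. For the short-time Fourier transform, no family of equidistant parallel lines gives uniqueness, however fine it is \cite{AW,GL}. For Herglotz functions we know of no earlier result on this problem beyond the sampling theorem. The answer in the plane is as follows.

\medskip

\noindent{\bf Main Theorem.} {\sl Let $\Lambda\subset\R^2$ be a lattice.
\begin{enumerate}
\item[(i)] If $h(\Lambda)<\pi$, then $\Lambda$ is a uniqueness set.
\item[(ii)] If $h(\Lambda)\geq\pi$, there are Herglotz functions $u,v$ such that $|u|=|v|$ on $\Lambda$ but not on $\R^2$. In particular, $\Lambda$ is not a uniqueness set.
\item[(iii)] Whatever $h(\Lambda)$ is, if $u,v$ are real valued Herglotz functions and $|u|=|v|$ on $\Lambda$, then $v=\pm u$.
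\end{enumerate}}

\medskip

So the critical density of samples is a quarter of the one given by the sampling theorem. No smoothness of the densities is assumed. The obstruction in (ii) comes from the lattice structure: there are uniqueness sets of arbitrarily small density that consist of two cosets of a lattice (Theorem \ref{th:cosets}).

The counterexamples extend to higher dimensions. From dimension $4$ on, they also exist on lattices that are finer than half a wavelength.

\begin{theorem}\label{th:high}
Let $\Lambda\subset\R^d$ be a lattice. Assume either that $d\geq3$ and $h(\Lambda)>\pi$, or that $d\geq4$ and $\Lambda=a\Z^d$ with $a>\pi/\sqrt2$. Then there are Herglotz functions $u,v$ such that $|u|=|v|$ on $\Lambda$ but not on $\R^d$.
\end{theorem}

We do not know whether the constants in Theorem \ref{th:high} are optimal.

To prove uniqueness, we write the equality of the samples as a quadratic functional equation for the densities, and show that its solutions are real analytic away from the points where the unit circle meets its translates by the dual lattice. Obtaining regularity by integrating a functional equation in one variable is a classical method, see \cite{Ja}. Our passage from smoothness to analyticity adapts the jet argument that bounds the rank of a planar web \cite{PP}. Part (iii), and only that part, also uses a microlocal theorem of Mazzucchelli, Salo and Tzou \cite{MST}.

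Section \ref{sec:prel} reduces the planar problem to the functional equation. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:d2} the uniqueness results.

\section{Preliminaries}\label{sec:prel}

\subsection{Notations}

The dual lattice of $\Lambda$ is
$$
\Gamma=\{\gamma\in\R^d:\ \gamma\cdot\lambda\in2\pi\Z\mbox{ for all }\lambda\in\Lambda\}.
$$
The families of equidistant parallel hyperplanes that contain $\Lambda$ are the sets $\{x:\gamma\cdot x\in2\pi\Z\}$ with $\gamma\in\Gamma\setminus\{0\}$. Hence $h(\Lambda)=2\pi/\min_{\gamma\neq0}|\gamma|$.

The class of Herglotz functions is preserved by isometries of $\R^d$, by differentiation and by taking real and imaginary parts. ``Analytic'' means real analytic. On $\C^N$, the product $z\cdot z'=\sum z_jz_j'$ is bilinear.

In the rest of this section $d=2$. We put $\T=\R/2\pi\Z$ and $e(s)=(\cos s,\sin s)$, and view densities as functions on $\T$. Finally $D=\{\xi\in\R^2:0<|\xi|<2\}$, so that $\partial D$ consists of the origin and a circle.

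\subsection{Reduction of the problem}\label{sec:red}

A \emph{kernel} is a symmetric function $K(s,t)$ that is a finite sum of products $F(s)G(t)$ with $F,G\in L^2(\T)$. By diagonalizing a complex symmetric matrix, we can write any non-zero kernel as
\begin{equation}\label{eq:Phi}
K(s,t)=\Phi(s)\cdot\Phi(t),
\end{equation}
where $\Phi\in L^2(\T,\C^N)$ has linearly independent components. These components span the range of the integral operator defined by $K$. Set
$$
q_K(x)=\iint_{\T^2}K(s,t)e^{ix\cdot(e(s)+e(t))}\d s\d t.
$$

\begin{lemma}\label{lem:gram}
Given Herglotz functions $u,v$, there is a kernel $K$ such that $q_K=|u|^2-|v|^2$, and such that $u,v$ are trivially related if $K=0$.
\end{lemma}

\begin{proof}
Write $u=f_1+if_2$ and $v=g_1+ig_2$, where $f_j,g_j$ are real Herglotz functions with densities $F_j,G_j$. Take
$$
K(s,t)=\sum_{j=1}^2\bigl(F_j(s)F_j(t)-G_j(s)G_j(t)\bigr).
$$
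Then $q_K=|u|^2-|v|^2$. If $K=0$, then $\sum f_j(x)f_j(y)=\sum g_j(x)g_j(y)$ for all $x,y$. So the families $(u(x))_x$ and $(v(x))_x$ in $\C=\R^2$ have the same Gram matrix, and they differ by a rotation or a reflection.
\end{proof}

We now use the change of variables familiar from Fourier restriction to the circle. The map $(s,t)\mapsto e(s)+e(t)$ is a two-to-one local analytic diffeomorphism from $\{\sin(s-t)\neq0\}$ onto $D$, with Jacobian $|\sin(s-t)|$. Therefore $q_K(x)=\int H(\xi)e^{ix\cdot\xi}\d\xi$, where $H\in L^1(\R^2)$ vanishes outside $D$ and
$$
H\bigl(e(s)+e(t)\bigr)=\frac{2K(s,t)}{|\sin(s-t)|}.
$$
Up to normalization, the numbers $q_K(x_0+\lambda)$, $\lambda\in\Lambda$, are the Fourier coefficients of the $\Gamma$-periodization of $H(\xi)e^{ix_0\cdot\xi}$. So $q_K$ vanishes on $x_0+\Lambda$ if and only if
\begin{equation}\label{eq:per}
\sum_{\gamma\in\Gamma}e^{ix_0\cdot\gamma}H(\xi+\gamma)=0\qquad\mbox{for a.e. }\xi.
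\end{equation}
This sum is locally finite.

\subsection{Translates of the unit circle}

For $s\in\T$ let
$$
\Gamma_s=\{\gamma\in\Gamma\setminus\{0\}:|e(s)+\gamma|=1\},\qquad E=\{s\in\T:\Gamma_s\neq\emptyset\}.
$$
Elements of $\Gamma_s$ have length at most $2$, and distinct circles meet in at most two points. Thus $E$ is finite, and \emph{$E$ is empty when $h(\Lambda)<\pi$}.

If $e(s_0)+e(t_0)+\gamma\in D$, there are analytic functions $\ffi=\ffi_\gamma$ and $\psi=\psi_\gamma$ near $(s_0,t_0)$, unique up to exchange, such that
$$
e(s)+e(t)+\gamma=e(\ffi(s,t))+e(\psi(s,t)).
$$
Differentiating, and taking scalar products with $e(\psi)$ and $e(\ffi)$, we get
\begin{equation}\label{eq:diff}
\begin{aligned}
\sin(\psi-\ffi)\d\ffi&=\sin(\psi-s)\d s+\sin(\psi-t)\d t,\\
\sin(\ffi-\psi)\d\psi&=\sin(\ffi-s)\d s+\sin(\ffi-t)\d t.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:geom}
Fix $s_0\in\T$. For all but finitely many $t_0\in\T$ we have $t_0\notin E$ and $e(s_0)+e(t_0)+\gamma\notin\partial D$ for every $\gamma\in\Gamma$, and the following holds whenever $\gamma\neq0$ and $e(s_0)+e(t_0)+\gamma\in D$.
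\begin{enumerate}
\item[(a)] Suppose $\gamma\notin\Gamma_{s_0}$. Then, at $(s_0,t_0)$, we have $\ffi,\psi\notin E$, neither $e(\ffi)$ nor $e(\psi)$ is parallel to $e(t_0)$, and $\partial_t\ffi\neq0$, $\partial_t\psi\neq0$.
\item[(b)] Suppose $\gamma\in\Gamma_{s_0}$, and define $\alpha\in E$ by $e(\alpha)=e(s_0)+\gamma$. Then $\ffi,\psi$ can be labelled so that $\ffi(s_0,t)=\alpha$ and $\psi(s_0,t)=t$. Moreover, for some $m\in\{1,2\}$, the functions
$$
\frac{\ffi-\alpha}{s-s_0}\qquad\mbox{and}\qquad\frac{\partial_t\ffi}{(s-s_0)^m}
$$
are analytic and non-zero near $(s_0,t_0)$.
\end{enumerate}
\end{lemma}

Such a $t_0$ will be called \emph{admissible} for $s_0$. The case $\gamma=0$ of the condition on $\partial D$ says that $\sin(s_0-t_0)\neq0$.

\begin{proof}
Only the finitely many $\gamma$ with $|\gamma|\leq4$ matter. Put $p=e(s_0)+\gamma$. The condition $|p+e(t_0)|\in\{0,2\}$ holds for finitely many $t_0$.

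In case (a), $|p|\neq1$. Consider either summand on the right of $p+e(t_0)=e(\ffi)+e(\psi)$. It cannot equal $e(t_0)$. If it equals $-e(t_0)$, then $|p+2e(t_0)|=1$. If it equals $e(\beta)$ with $\beta\in E$, then $|p-e(\beta)+e(t_0)|=1$, where $p-e(\beta)\neq0$. Each of these equations has at most two solutions $t_0$. The claim on the derivatives follows from \eqref{eq:diff}.

In case (b), $p+e(t)=e(\alpha)+e(t)$, which gives the labelling. By \eqref{eq:diff}, on $s=s_0$ we have
$$
\partial_s\ffi=\frac{\sin(t-s_0)}{\sin(t-\alpha)}\neq0.
$$
Also by \eqref{eq:diff}, $\partial_t\ffi$ vanishes on $s=s_0$ to the same order as $\psi-t$, and $\partial_s\psi=\sin(\ffi-s)/\sin(\ffi-\psi)$. If $\alpha\neq s_0+\pi$, then $\partial_s\psi\neq0$ and $m=1$. If $\alpha=s_0+\pi$, then $\partial_s(\ffi-s)=-2$ on $s=s_0$. So $\partial_s\psi$ has a simple zero there, and $m=2$.
\end{proof}

Suppose that $K\neq0$ and $q_K=0$ on $\Lambda$, and let $t_0$ be admissible for $s_0$. Then \eqref{eq:per}, with $x_0=0$, reads
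\begin{equation}\label{eq:fe}
\Phi(s)\cdot\Phi(t)=\sum_{\gamma}a_\gamma(s,t)\,\Phi(\ffi_\gamma(s,t))\cdot\Phi(\psi_\gamma(s,t))
\end{equation}
almost everywhere near $(s_0,t_0)$. The sum is over the $\gamma\neq0$ such that $e(s_0)+e(t_0)+\gamma\in D$, and the coefficients $a_\gamma=-|\sin(s-t)|/|\sin(\ffi_\gamma-\psi_\gamma)|$ are analytic. Each map $(\ffi_\gamma,\psi_\gamma)$ is a diffeomorphism near $(s_0,t_0)$.

\section{Non-uniqueness in dimension $d\geq2$}\label{sec:ex}

Let $f=(f_{ij})$ be a $2\times2$ matrix of real Herglotz functions, and set
$$
u=(f_{11}+f_{22})+i(f_{12}-f_{21}),\qquad v=(f_{11}-f_{22})+i(f_{12}+f_{21}).
$$
Then $|u|^2-|v|^2=4\det f$. It is therefore enough to find $f$ whose determinant vanishes on an isometric copy of $\Lambda$ without vanishing identically.

\subsection{Equidistant hyperplanes}

Fix $0<\kappa<1$. When $d=2$ we also allow $\kappa=1$. Write $x=(x_1,x_2,x'')$, and parametrize the sphere by
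$$
\xi=(R\cos\theta,R\sin\theta,\xi''),\qquad R=\sqrt{1-|\xi''|^2},
$$
so that $\mathrm{d}\sigma=\mathrm{d}\theta\d\xi''$. When $d=2$, the variables $x'',\xi''$ and the integrals in $\xi''$ are omitted. Let
$$
S_\kappa=\{\xi\in\S^{d-1}:\ |\xi_1|<\kappa,\ \xi_2>0,\ |\xi''|^2\leq1-\kappa^2\}
$$
and define the real Herglotz functions
$$
A_j(x)=\int_{S_\kappa}\xi_j\cos(x\cdot\xi)\d\sigma(\xi),\qquad j=1,2.
$$

\begin{lemma}\label{lem:A}
We have $x_1A_2(x)-x_2A_1(x)=2\sin(\kappa x_1)W(x)$, where
$$
W(x)=\int_{|\xi''|^2\leq1-\kappa^2}\cos\Bigl(x_2\sqrt{1-\kappa^2-|\xi''|^2}+x''\cdot\xi''\Bigr)\d\xi''.
$$
\end{lemma}

\begin{proof}
Observe that $(x_1\xi_2-x_2\xi_1)\cos(x\cdot\xi)=-\partial_\theta\sin(x\cdot\xi)$. For fixed $\xi''$, the slice of $S_\kappa$ is an arc that runs from $(\kappa,\tau,\xi'')$ to $(-\kappa,\tau,\xi'')$, where $\tau=\sqrt{1-\kappa^2-|\xi''|^2}$. With $\omega=x_2\tau+x''\cdot\xi''$, the integral in $\theta$ is
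$$
\sin(\kappa x_1+\omega)-\sin(-\kappa x_1+\omega)=2\sin(\kappa x_1)\cos\omega.\qedhere
$$
\end{proof}

\begin{proof}[Proof of part (ii) of the Main Theorem and of the first case of Theorem \ref{th:high}]
Take $\kappa=\pi/h(\Lambda)$. After a rotation, $\sin(\kappa x_1)=0$ on $\Lambda$. By rotation invariance of $\sigma$,
$$
B_j(x):=\int_{\S^{d-1}}\xi_j\sin(x\cdot\xi)\d\sigma(\xi)=x_jb(x),
$$
where $b$ is radial and analytic, and $b(0)>0$. Lemma \ref{lem:A} gives
$$
\det\begin{pmatrix}B_1&B_2\\A_1&A_2\end{pmatrix}=2\sin(\kappa x_1)\,b(x)W(x).
$$
This vanishes on $\Lambda$. It does not vanish identically, since $b(0)W(0)>0$.
\end{proof}

\subsection{Finer lattices in dimension $d\geq4$}

With four variables available, we can make the determinant vanish on two orthogonal families of hyperplanes. Each family then needs to contain only half of the lattice.

\begin{proof}[Proof of the second case of Theorem \ref{th:high}]
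Take $\kappa=\pi/(\sqrt2a)<1$. Write $y=(x_1,x_2)$ and $z=(x_3,x_4)$ as column vectors, and put $y^\perp=(-x_2,x_1)$, $z^\perp=(-x_4,x_3)$. Let $\tilde x$ be the point obtained from $x$ by exchanging $y$ and $z$. Define
$$
P=\bigl(\partial_{z_j}A_i\bigr)_{i,j=1,2},\qquad Q(x)=P(\tilde x)^T,\qquad f=P+Q.
$$
The entries of $f$ are real Herglotz functions.

The $A_i$ are invariant under rotations of $z$. Together with Lemma \ref{lem:A}, this gives
$$
Pz^\perp=0,\qquad (y^\perp)^TPz=2\sin(\kappa x_1)W_1(x),
$$
where $W_1=z\cdot\nabla_zW$. Exchanging $y$ and $z$, we get
$$
(y^\perp)^TQ=0,\qquad y^TQz^\perp=2\sin(\kappa x_3)W_1(\tilde x).
$$
It follows that
$$
\begin{pmatrix}y&y^\perp\end{pmatrix}^Tf\begin{pmatrix}z&z^\perp\end{pmatrix}
=\begin{pmatrix}y^Tfz&2\sin(\kappa x_3)W_1(\tilde x)\\2\sin(\kappa x_1)W_1(x)&0\end{pmatrix},
$$
and so
$$
|y|^2|z|^2\det f=-4\sin(\kappa x_1)\sin(\kappa x_3)W_1(x)W_1(\tilde x).
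$$
The analytic function $W_1$ is not identically zero, because $\partial_{x_3}^2W(0)<0$. Hence $\det f\not\equiv0$. Moreover, $\det f$ vanishes on all the hyperplanes $x_1\in\sqrt2a\Z$ and $x_3\in\sqrt2a\Z$, since the points with $|y||z|\neq0$ are dense in each of them.

Now consider the points with
$$
x_1=\frac{a(n_1+n_2)}{\sqrt2},\qquad x_3=\frac{a(n_1-n_2+1)}{\sqrt2},\qquad n_1,n_2\in\Z,
$$
and all other coordinates in $a\Z$. They form an isometric copy of $a\Z^d$. If $n_1+n_2$ is even, then $x_1\in\sqrt2a\Z$. If it is odd, then $x_3\in\sqrt2a\Z$. So $\det f$ vanishes at all these points.
\end{proof}

\section{Uniqueness in the 2 dimensional case}\label{sec:d2}

\subsection{Analyticity of the kernel}

All our uniqueness results rest on the following statement, which holds for every lattice $\Lambda\subset\R^2$.

\begin{proposition}\label{prop:reg}
Let $K$ be a non-zero kernel, written as in \eqref{eq:Phi}, such that $q_K=0$ on $\Lambda$. After modification on a null set, $\Phi$ is analytic on $\T\setminus E$. Moreover, $K=0$ on $I\times I$ for every connected component $I$ of $\T\setminus E$.
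\end{proposition}

\begin{proof}
\noindent{\bf Step 1. $\Phi$ is smooth on $\T\setminus E$.}

Let $w(s)=\prod_{\alpha\in E}(1-\cos(s-\alpha))$, with $w=1$ if $E=\emptyset$, and let $L=w\,\mathrm{d}/\mathrm{d}s$. For $k\geq0$, let $Y_k$ be the closure of $C^\infty(\T)$ in the Banach space $\{f:L^jf\in L^2(\T),\ 0\leq j\leq k\}$. Then $Y_0=L^2$ and $Y_k\subset H^k_{\mathrm{loc}}(\T\setminus E)$. We will show that the components of $\Phi$ belong to every $Y_k$.

Let $t_0$ be admissible for $s_0$, and let $(\ffi,\psi)$ be one of the pairs in \eqref{eq:fe}. For a smooth function $b$ supported in a small enough rectangle around $(s_0,t_0)$, put
$$
T_b(f,g)(s)=\int b(s,t)f(\ffi(s,t))g(\psi(s,t))\d t.
$$
We claim that
\begin{equation}\label{eq:bil}
\|T_b(f,g)\|_{Y_k}\leq C_k\|f\|_{L^2}\|g\|_{Y_k},\qquad
\|T_b(f,g)\|_{Y_k}\leq C_k\|f\|_{Y_k}\|g\|_{L^2}.
\end{equation}
By density we may take $f,g$ smooth, and then $T_b(f,g)$ is smooth. The case $k=0$ follows from the Cauchy--Schwarz inequality, since $(\ffi,\psi)$ is a diffeomorphism on the rectangle.

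If $c(s,t)$ is smooth and $V=w(s)\partial_s-c\,\partial_t$, an integration by parts gives
$$
L\int\Xi\d t=\int\bigl(V\Xi-(\partial_tc)\,\Xi\bigr)\d t
$$
for every smooth $\Xi$ supported in the rectangle. We apply this to $\Xi=b\,f(\ffi)g(\psi)$ with two choices of $c$.

First take $c=w(s)\partial_s\ffi/\partial_t\ffi$. This is smooth by Lemma \ref{lem:geom}; in case (b) we use that $w$ has a double zero at $s_0$. Then $V\ffi=0$. Since $w(\psi)\neq0$, we can write $g'(\psi)=(Lg)(\psi)/w(\psi)$. We obtain
$$
LT_b(f,g)=T_{b_1}(f,g)+T_{b_2}(f,Lg)
$$
with smooth $b_1,b_2$ supported in the support of $b$.

Next take $c=w(s)\partial_s\psi/\partial_t\psi$, which is smooth because $\partial_t\psi\neq0$. Then $V\psi=0$, and $V\ffi$ is a smooth multiple of $w(s)$. The quotient $w(s)/w(\ffi)$ is smooth: in case (a) the denominator does not vanish, and in case (b) both numerator and denominator are $(s-s_0)^2$ times a non-vanishing smooth function. We obtain in the same way
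$$
LT_b(f,g)=T_{b_3}(f,g)+T_{b_4}(Lf,g).
$$
Iterating either identity proves \eqref{eq:bil}.

Now fix $s_0$. Consider the vectors $\int\chi\Phi\d t$, where $\chi$ is smooth and supported in a small enough interval around some admissible point. They span $\C^N$, because almost every point is admissible and the components of $\Phi$ are independent. Choose $\chi_1,\dots,\chi_N$ that give a basis. Multiply the corresponding equations \eqref{eq:fe} by $\chi_j(t)$, integrate in $t$, and solve the resulting linear system for $\Phi(s)$, with $s$ near $s_0$. A finite partition of unity in $s$ then gives
$$
\Phi=T(\Phi,\Phi)\qquad\mbox{a.e. on }\T,
$$
where $T$ is a bilinear map on $L^2(\T,\C^N)$ whose entries are finite sums of operators $T_b$. In particular, $T$ satisfies \eqref{eq:bil}.

Fix $k$. Split $\Phi=\Psi+\Theta$, with $\Psi$ smooth and $\|\Theta\|_{L^2}$ so small that $T(\Theta,\cdot)$ has norm at most $1/2$ on both $L^2$ and $Y_k$. Then
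$$
\Theta-T(\Theta,\Theta)=T(\Psi,\Phi)+T(\Theta,\Psi)-\Psi\in Y_k.
$$
The operator $\mathrm{Id}-T(\Theta,\cdot)$ is inverted on both spaces by the same Neumann series. Hence $\Theta\in Y_k$, and so $\Phi\in Y_k$.

\medskip

\noindent{\bf Step 2. $K$ is analytic on a dense open subset of $\T^2$.}

It suffices to show that every disc $U\subset D$ contains a smaller disc on which $H$ is analytic. We shrink $U$ several times.

First, we may assume that each $U+\gamma$ either lies in $D$ or misses $\overline D$. Let $\gamma_1=0,\gamma_2,\dots,\gamma_M$ be the vectors of the first kind. Write
$$
\xi+\gamma_i=e(\ffi_i(\xi))+e(\psi_i(\xi)),\qquad\xi\in U,
$$
with $\ffi_i,\psi_i$ analytic. We may assume that these functions avoid $E$.

We may also assume that the $2M$ vectors $e(\ffi_i),e(\psi_i)$ are pairwise non-parallel. Indeed, each such condition is open. For equal indices it holds because $\xi+\gamma_i\in D$. For $i\neq j$ it holds on a dense set, by Lemma \ref{lem:geom}(a) applied with $\gamma=\gamma_j-\gamma_i$ and $(s_0,t_0)=(\ffi_i,\psi_i)$ or $(\psi_i,\ffi_i)$. Now $\mathrm{d}\ffi_i$ is a non-zero multiple of $e(\psi_i)\cdot\mathrm{d}\xi$, and $\mathrm{d}\psi_i$ is a non-zero multiple of $e(\ffi_i)\cdot\mathrm{d}\xi$. So the $2M$ linear forms $\mathrm{d}\ffi_i,\mathrm{d}\psi_i$ are pairwise non-proportional at each point of $U$.

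For $a,b\geq0$, define the smooth function
$$
k^i_{ab}=\Phi^{(a)}(\ffi_i)\cdot\Phi^{(b)}(\psi_i),
$$
which we call an entry of order $a+b$. Then
\begin{equation}\label{eq:jets}
\mathrm{d}k^i_{ab}=k^i_{a+1,b}\d\ffi_i+k^i_{a,b+1}\d\psi_i,\qquad\sum_{i=1}^Mc_ik^i_{00}=0,
\end{equation}
where $c_i=1/|\sin(\ffi_i-\psi_i)|$. The second identity is \eqref{eq:per}.

Each infinite matrix $(k^i_{ab})_{a,b}$ has rank at most $N$. For each $i$ in turn, shrink $U$ around a point where this rank is maximal. Then the rank is constant, and a fixed square submatrix of that size is invertible throughout $U$. Choose $\ell\geq1$ larger than all row and column indices of these submatrices, and let $n=2M\ell$.

We claim that every entry of order $n$ is an analytic function of $\xi$ and of the entries of order less than $n$. Suppose first that $a+b=n$ and $a,b\geq\ell$. If the chosen submatrix has rows $\mathcal R$ and columns $\mathcal C$, the rank condition gives
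$$
k^i_{ab}=k^i_{a,\mathcal C}\,(k^i_{\mathcal R,\mathcal C})^{-1}\,k^i_{\mathcal R,b},
$$
to be read as $0$ if the rank is $0$. All entries on the right have order less than $n$.

For the other entries, differentiate the second identity in \eqref{eq:jets} $n$ times in a constant direction. We find that the binary form of degree $n$
$$
\sum_{i=1}^Mc_i\sum_{a+b=n}\binom na k^i_{ab}\,(\mathrm{d}\ffi_i)^a(\mathrm{d}\psi_i)^b
$$
is a linear combination of entries of order less than $n$, with coefficients analytic in $\xi$. So it is enough to check that the $2M\ell$ forms $(\mathrm{d}\ffi_i)^a(\mathrm{d}\psi_i)^b$ with $a<\ell$ or $b<\ell$ are linearly independent.

These forms make up bases of the $2M$ spaces
$$
\omega^{n-\ell+1}\cdot\{\mbox{forms of degree }\ell-1\},
$$
where $\omega$ runs over the $\mathrm{d}\ffi_i$ and $\mathrm{d}\psi_i$. Identify forms of degree $n$ with linear functionals on forms of degree $n$ in the dual variables, so that $\omega^n$ is evaluation at $\omega$. The space attached to $\omega$ is then spanned by the derivatives of order less than $\ell$ at the point $[\omega]$ of the projective line. These $2M$ points are distinct and $2M\ell\leq n+1$, so independence follows from Hermite interpolation. This proves the claim.

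By the claim and \eqref{eq:jets}, the vector $\mathbf k$ of all entries of order less than $n$ locally satisfies a system $\mathrm{d}\mathbf k=\mathcal F(\xi,\mathbf k)$ with $\mathcal F$ analytic. Along the rays from a point of $U$, this is an analytic ordinary differential equation depending analytically on a parameter. Thus $\mathbf k$ is analytic near that point, and so is $H=2c_1k^1_{00}$.

\medskip

\noindent{\bf Step 3. $\Phi$ is analytic on $\T\setminus E$.}

The tuples $(t_1,\dots,t_N)$ of points of $\T\setminus E$ for which $\Phi(t_1),\dots,\Phi(t_N)$ is a basis of $\C^N$ form a non-empty open set. For such a tuple, $\Phi$ is analytic wherever all the functions $K(\cdot,t_j)$ are.

Given an interval $J$, we can move the $t_j$ slightly, one after the other, and shrink $J$ each time, so that every $J\times\{t_j\}$ lies in the open set of Step 2. Hence $\Phi$ is analytic on a dense open set $O\subset\T\setminus E$.

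Let $s_0\notin E$. Only case (a) of Lemma \ref{lem:geom} occurs, so the maps $\ffi_\gamma(s_0,\cdot)$ and $\psi_\gamma(s_0,\cdot)$ are local diffeomorphisms near admissible points. Therefore the admissible $t_0$ at which all of them take values in $O$ are dense in $\T$. For such $t_0$, equation \eqref{eq:fe} holds pointwise by continuity, and shows that $K(\cdot,t_0)$ is analytic near $s_0$. Choosing $t_1,\dots,t_N$ among these points, we see that $\Phi$ is analytic near $s_0$.

\medskip

\noindent{\bf Step 4. $K$ vanishes on $I\times I$.}

By Step 3, $H$ is analytic outside the closed set
$$
\Sigma=\partial D\cup\bigcup_{\beta\in E}\{\xi:|\xi-e(\beta)|=1\}.
$$
For $\gamma\neq0$, the circle with centre $\gamma$ and radius $2$ meets $\Sigma$ in a finite set, which is empty if $|\gamma|>4$. So there is an $s\in I$ such that $2e(s)+\gamma\notin\Sigma$ for all $\gamma\neq0$. On a small disc centred at $2e(s)$, the function $H$ then agrees almost everywhere with the analytic function $-\sum_{\gamma\neq0}H(\cdot+\gamma)$. But $H=0$ on the part of this disc outside $\overline D$, so $H=0$ almost everywhere on the disc. Thus $K=0$ near $(s,s)$, and hence on $I\times I$ by analyticity.
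\end{proof}

\subsection{The complex case}

\begin{proof}[Proof of part (i) of the Main Theorem]
Suppose that $|u|=|v|$ on $\Lambda$, and let $K$ be given by Lemma \ref{lem:gram}. As $h(\Lambda)<\pi$, the set $E$ is empty. If $K$ were non-zero, Proposition \ref{prop:reg} with $I=\T$ would give a contradiction. So $K=0$, and $u,v$ are trivially related.
\end{proof}

\begin{remark}
If $u$ and $v$ both have analytic densities, then $K$ is analytic on $\T^2$, and the same conclusion holds on every lattice. So the planar counterexamples cannot be found among the finite Fourier--Bessel sums considered in \cite{JP}.
\end{remark}

On a coarse lattice, a second coset can be used to cross the points of $E$.

\begin{theorem}\label{th:cosets}
Let $\Lambda\subset\R^2$ be a lattice such that no three points of $\Gamma$ lie on a circle of radius $1$. A union $X$ of cosets of $\Lambda$ is a uniqueness set if and only if it is not contained in a family of equidistant parallel lines at distance at least $\pi$.
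\end{theorem}

\begin{proof}
The condition is necessary, since the planar examples of Section \ref{sec:ex} have the same modulus on the whole family of lines.

Conversely, assume the condition and translate $X$ so that $\Lambda\subset X$. By Lemma \ref{lem:gram}, it is enough to rule out a non-zero kernel $K$ with $q_K=0$ on $X$. By Proposition \ref{prop:reg}, it is enough to show that $\Phi$ extends analytically across each $s_0\in E$: the kernel is then analytic on $\T^2$ and vanishes on an open set.

The points of $\Gamma_{s_0}\cup\{0\}$ lie on the unit circle centred at $-e(s_0)$. So $\Gamma_{s_0}$ has a single element $\gamma_0$, and $|\gamma_0|\leq2$. By assumption, there is an $x_0\in X$ with $e^{ix_0\cdot\gamma_0}\neq1$. Combining \eqref{eq:per} for $\Lambda$ and for $x_0+\Lambda$, we get
$$
\sum_{\gamma\in\Gamma}\frac{e^{ix_0\cdot\gamma}-e^{ix_0\cdot\gamma_0}}{1-e^{ix_0\cdot\gamma_0}}H(\xi+\gamma)=0.
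$$
This gives an equation of the form \eqref{eq:fe} in which the term $\gamma_0$ is absent. For admissible $t_0$, all remaining terms are in case (a) of Lemma \ref{lem:geom}, so they are analytic near $(s_0,t_0)$. Hence $K(\cdot,t_0)$ extends analytically across $s_0$. As in Step 3, so does $\Phi$.
\end{proof}

For example, let $(a/\pi)^2$ be irrational. A triangle with vertices in $\Z^2$ has rational squared circumradius, so the theorem applies to $\Lambda=a\Z^2$. If $x_0=a(\sqrt2,\sqrt3)$, then $\gamma\cdot x_0\notin2\pi\Z$ for all $\gamma\in\Gamma\setminus\{0\}$. Thus $a\Z^2\cup(x_0+a\Z^2)$ is a uniqueness set, and its density $2/a^2$ can be as small as we like.

\subsection{The real case}

Part (iii) of the Main Theorem is the case $f=u-v$, $g=u+v$ of the following result.

\begin{theorem}\label{th:div}
Let $\Lambda\subset\R^2$ be any lattice. If $f,g$ are Herglotz functions and $fg=0$ on $\Lambda$, then $f=0$ or $g=0$.
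\end{theorem}

We use the following special case of \cite[Theorem 1.2]{MST}, where $\WF_a$ denotes the analytic wave front set.

\begin{theorem}[Mazzucchelli, Salo, Tzou]\label{th:mst}
Let $U_1,U_2\subset\R^2$ be open, and let $Z\subset U_1\times U_2$ be an oriented embedded analytic hypersurface whose two projections are submersions. For $\xi\in U_1$, let $\mathcal Tf(\xi)$ be the integral of $f$ over the curve $\{\eta:(\xi,\eta)\in Z\}$ against a nowhere vanishing analytic weight. Let
$$
C=\{(\xi,\zeta,\eta,\zeta'):(\xi,\zeta,\eta,-\zeta')\in N^*Z\setminus0\},
$$
and assume that the projection $C\to T^*U_1$ is an injective immersion. Then, for every compactly supported distribution $\mu$ on $U_2$ and every $(\xi,\zeta,\eta,\zeta')\in C$,
$$
(\xi,\zeta)\notin\WF_a(\mathcal T\mu)\quad\Longrightarrow\quad(\eta,\zeta')\notin\WF_a(\mu).
$$
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:div}]
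Suppose that the densities $F,G$ of $f,g$ are both non-zero, and let
$$
K(s,t)=\tfrac12\bigl(F(s)G(t)+G(s)F(t)\bigr).
$$
Then $q_K=fg$, and the range of $K$ is spanned by $F$ and $G$. By Proposition \ref{prop:reg}, $F$ and $G$ are analytic on $\T\setminus E$, and $F(s)G(s)=K(s,s)=0$ there. Choose a component $I$ of $\T\setminus E$ on which $G\not\equiv0$. Then $F=0$ on $I$. We will show that $F$ extends analytically across every $\alpha\in E$. This forces $F=0$, a contradiction.

Choose $t_0\in I$ admissible for $\alpha$, with $G(t_0)\neq0$. Put $p=e(\alpha)$ and $\xi_0=p+e(t_0)$. Let $U_1,U_2$ be small discs centred at $\xi_0$ and $p$. For test functions $\phi$ on $U_2$, define
$$
\mathcal T\phi(\xi)=\int G(t)\phi(\xi-e(t))\d t,\qquad\xi\in U_1.
$$
Only values of $t$ near $t_0$ contribute, so the weight is analytic and non-zero. Here $Z=\{|\xi-\eta|=1\}$, and $C$ consists of the points with $|\xi-\eta|=1$ and $\zeta=\zeta'=\tau(\xi-\eta)$, $\tau\neq0$. On $C$ we have $\eta=\xi\mp\zeta/|\zeta|$, where the sign is determined by the fact that $\xi-\eta$ is close to $e(t_0)$. So the projection to $T^*U_1$ has a smooth left inverse, and Theorem \ref{th:mst} applies.

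For $\gamma\in\Gamma_\alpha\cup\{0\}$, let $\mu_\gamma$ be the image of the measure $F(s)\d s$ under $s\mapsto e(s)-\gamma$. Each $\mu_\gamma$ is carried by a unit circle through $p$. Let $\chi\in C_c^\infty(U_2)$ equal $1$ near $p$, and put $\mu=\chi\sum_\gamma\mu_\gamma$.

For these $\gamma$ and for $\xi$ near $\xi_0$, write $\xi+\gamma=e(\ffi)+e(\psi)$ with $\psi$ near $t_0$. Since $F(\psi)=0$, the change of variables of Section \ref{sec:red} gives
$$
\mathcal T(\chi\mu_\gamma)(\xi)=\frac{F(\ffi)G(\psi)}{|\sin(\ffi-\psi)|}=H(\xi+\gamma).
$$
All the other terms of \eqref{eq:per} are analytic near $\xi_0$, by Lemma \ref{lem:geom}(a). Hence $\mathcal T\mu$ is analytic near $\xi_0$, and Theorem \ref{th:mst} gives $(p,\pm e(t_0))\notin\WF_a(\mu)$.

The same is then true of $\Pi\mu$, where
$$
\Pi(\eta)=\prod_{\gamma\in\Gamma_\alpha}\bigl(|\eta+\gamma|^2-1\bigr).
$$
This polynomial annihilates every $\mu_\gamma$ with $\gamma\neq0$. So, near $p$ and in polar coordinates $\eta=re(s)$,
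$$
\Pi\mu=F_1(s)\otimes\delta(r-1),\qquad F_1(s)=\Pi(e(s))F(s).
$$
In these coordinates the covectors $\pm e(t_0)$ have $\mathrm{d}s$-components $\pm\sin(t_0-\alpha)\neq0$.

The analytic wave front set is invariant under analytic changes of variables, and its complement is characterized by the locally uniform exponential decay of the Gaussian wave packet (FBI) transform \cite{Sj}. The transform of $F_1\otimes\delta(r-1)$ is the product of the transforms of the two factors. The transform of $\delta(r-1)$ has no exponential decay for packets centred at $r=1$: up to normalization, its modulus is $1$. It follows that neither $(\alpha,1)$ nor $(\alpha,-1)$ lies in $\WF_a(F_1)$. Thus $F_1$ is analytic near $\alpha$.

Finally, $\Pi(e(s))$ is a non-zero trigonometric polynomial, so $F$ is meromorphic near $\alpha$. As $F\in L^2$, it has no pole, and it is analytic near $\alpha$.
\end{proof}

Taking $g=f$ shows in particular that a planar Herglotz function is determined by its complex values on any lattice. The failure of uniqueness for $h(\Lambda)\geq\pi$ is therefore due to the loss of the phase.

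\end{document}
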